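# Which messages in quantum belief propagation must be quantum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation with quantum messages (BPQM) optimally decodes a bit of a tree code on the pure state channel by passing one qubit along each edge. Here we ask which of these qubits can be replaced by unlimited two-way classical communication, without prior entanglement. For output overlap $0<\cos\theta<1$, optimal decoding needs a quantum message on an edge if and only if the path from that edge to the root meets a check node and later a variable node. For the same channel we determine which bits of arbitrary binary linear codes can be decoded optimally with no quantum messages. We also show that for small $\theta$, matching BPQM on all trees by local measurements takes between about $1/\theta$ and $2/\theta$ copies of each output. Our main tool applies to any binary-input channel with finite-dimensional quantum outputs: the classical Nussbaum–Szkoła channel is less noisy than every measurement whose partial transposes are all positive. As a consequence, whenever the two outputs do not commute, a positive fraction of the synthesized channels of a polar code are almost perfect under joint measurement and almost useless under local operations and classical communication.

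## 1 Introduction

Message passing turns a global inference problem into a sequence of local ones. Its best-known instance, belief propagation, estimates a bit of an error-correcting code by sending likelihoods along the edges of a factor graph, and it is exact on trees [1]. Renes extended the algorithm to the channel whose outputs are two pure quantum states [2]. His decoder, now called BPQM, sends a qubit and some classical data along each edge and implements the Helstrom measurement for the bit at the root. It has since been proved optimal for block decoding of tree codes [3, 4], extended to trellis codes [5], and adapted, suboptimally, to mixed outputs [6].

The benefit of quantum messages is usually shown by comparison with a decoder that measures every output first, or measures greedily [3, 6]. But a decoder with classical messages can do much more. It can measure weakly, send results down the tree as well as up, and return to an output many times. In other words, it can use arbitrary local operations and classical communication (LOCC). For the repetition code, adaptive local measurements already attain the Helstrom bound [7, 8]. It is therefore natural to ask which messages of BPQM have to be quantum, and how much they are worth.

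This is not a question about capacity. Shor showed that adaptivity does not raise the rate achievable by local measurements of two pure states [9]. That limits the decoding of a whole codeword, whereas a decoder for one bit may tailor every measurement to that bit. The question is closer to quantum data hiding [10, 11, 12], though there the states are designed for the purpose, and here they are fixed by the channel and the code. Two other results are closely related. Tsang found a quadratic gap between local and joint measurements of weak thermal light [13]. More recently, Miao used a second-moment comparison with erasure channels to show that reading long-range information from a separable quantum record requires entangled measurements [14].

In this paper we first bound all LOCC decoders, for any binary-input channel with finite-dimensional outputs, by a single memoryless classical channel (Theorem 1). For pure outputs this is an erasure channel. That special case is close to the comparison in [14], and we claim no priority for it. For two distinct, nonorthogonal pure states we then find exactly which bits of binary linear codes can be decoded optimally by LOCC (Theorem 2), and exactly which edges of a tree need a qubit (Theorem 3). We also determine, within a factor of two, how many copies of each output make up for the lack of quantum messages on trees (Theorem 4). Finally, polar codes turn any two noncommuting finite-dimensional states, pure or mixed, into a data hiding scheme among parties holding one output each (Theorem 5). No prior entanglement is allowed anywhere.

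The next section reviews bitwise decoding. Section 3 gives the general bound, Section 4 treats the pure state channel, and Section 5 turns to polar codes. We close with some open questions.

## 2 Decoding a single bit

A classical-quantum (CQ) channel $W$ maps $x\in\mathbb Z_2$ to a state $W(x)$, always finite-dimensional here. The pure state channel has outputs
$$|\psi_x\rangle=\cos\tfrac\theta2\,|0\rangle+(-1)^x\sin\tfrac\theta2\,|1\rangle .$$
We assume $0<\theta<\pi/2$ and write $c=\cos\theta$ for the overlap and $s=\sin\theta$. For a string $x$, the symbols $|\psi_x\rangle$ and $W^n(x)$ denote the product outputs.

Suppose a uniformly random word $x$ of a linear code $C\subseteq\mathbb Z_2^n$ is sent, and the goal is to guess $f(x)$, for a nonzero linear functional $f:C\to\mathbb Z_2$. The *bias* of a decoder is its success probability minus its failure probability. On the pure state channel the optimal, or Helstrom, bias is
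$$\beta=\|\Delta\|_1,\qquad \Delta=\frac1{|C|}\sum_{x\in C}(-1)^{f(x)}|\psi_x\rangle\langle\psi_x| .$$
We write $r(\eta)$ for the probability that $f(x)$ is determined when each code bit is independently revealed with probability $\eta$ and otherwise erased. When $f(x)$ is not determined, it remains uniform.

A *tree* is a rooted binary tree with $n$ leaves whose internal nodes are variable nodes and check nodes. The root carries a uniform bit. A variable node copies its bit to both children, and a check node gives its children a random pair of bits summing to its own. The leaves then carry a uniform word of a linear code, and the root bit is a linear functional $f$ of that word. The channel from the root to the outputs is built from the two convolutions of [2],
$$[W\circledast W'](x)=W(x)\otimes W'(x),\qquad [W\boxplus W'](x)=\tfrac12\sum_{x'}W(x+x')\otimes W'(x').$$
For instance, the first bit of the four-bit code used as an example in [2] sees the channel $(W\circledast W)\circledast(W\boxplus W)$.

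BPQM rests on the following fact [2]. For pure outputs, the channel of any tree can be reversibly converted to a *heralded* pure state channel. Its output is a classical herald, independent of the input, together with one of two pure qubit states whose overlap depends on the herald. Overlaps $c_1,c_2$ combine to $c_1c_2$ at a variable node. At a check node they combine to
$$\frac{|c_1\pm c_2|}{1\pm c_1c_2}\quad\text{with probability}\quad \tfrac12(1\pm c_1c_2).\tag{1}$$
The corresponding sines are $s_1s_2/(1\pm c_1c_2)$. The Helstrom bias is the expected sine at the root, so biases multiply at check nodes.

Two cases need no quantum messages. If the root is a check node, it suffices to add the optimal guesses for its children. And if several pure qubits, with overlaps $c_k$, carry the same uniform bit, each holder in turn can make the Helstrom measurement for the current posterior and pass on the updated posterior [7, 8].

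To see that the latter is optimal, let $\zeta(\pi)=2\sqrt{\pi(1-\pi)}$. At prior $\pi$ the Helstrom error $e$ satisfies $\zeta(e)=c_k\zeta(\pi)$. For the new posterior $\pi'$, the mean of $\zeta(\pi')$ is at least $c_k\zeta(\pi)$ by monotonicity of the fidelity. It is at most $\zeta(e)$ by concavity, since $\min(\pi',1-\pi')$ has mean $e$. Strict concavity forces $\zeta(\pi')=c_k\zeta(\pi)$ for both outcomes. The final bias is thus $(1-\prod_kc_k^2)^{1/2}$, which is the Helstrom bias.

For converse bounds we use the standard relaxation of LOCC [10]. Call a measurement $\{M_y\}$ on $n$ sites *PPT* if the partial transposes $M_y^{T_R}$ are positive for every set $R$ of sites. It is *PPT across a cut* if this holds when $R$ is one side of the cut. Every LOCC measurement, with any number of rounds, is PPT, and so is every limit of such measurements.

## 3 Decoding by passing classical messages

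Choose orthonormal eigenbases such that $W(0)=\sum_ia_i|u_i\rangle\langle u_i|$ and $W(1)=\sum_jb_j|v_j\rangle\langle v_j|$. The two distributions introduced by Nussbaum and Szkoła for hypothesis testing [15] form a classical channel,
$$\hat W(i,j|0)=a_i|\langle u_i|v_j\rangle|^2,\qquad \hat W(i,j|1)=b_j|\langle u_i|v_j\rangle|^2 .$$
In general $\hat W$ does not arise from measuring $W$. Nevertheless, any estimate based on a PPT measurement can be reproduced from $\hat W$ with the same mean and no more variance.

**Theorem 1.** *Let $W$ be a binary-input CQ channel, $Y$ the outcome of a PPT measurement on $n$ uses of $W$, and $\hat Y$ the output of $n$ uses of $\hat W$. For every real function $t$ of $Y$ there is a real function $\lambda$ of $\hat Y$ such that, for all inputs $x\in\mathbb Z_2^n$,*
$$\mathbb E_x\lambda=\mathbb E_xt,\qquad \mathbb E_x\lambda^2\le\mathbb E_xt^2 .\tag{2}$$
*Moreover, $I(U;Y)\le I(U;\hat Y)$ for every joint distribution of a finite random variable $U$ and the input.*

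*Proof.* Put $L=\sum_yt(y)M_y$. For strings $i,j$ of $n$ indices, let $|u_i\rangle$ and $|v_j\rangle$ be the product vectors. We take $\lambda$ to be the real part of a weak value [16],
$$\lambda(i,j)=\operatorname{Re}\frac{\langle u_i|L|v_j\rangle}{\langle u_i|v_j\rangle},$$
and zero if the denominator vanishes. Fix $x$ and let $R=\{k:x_k=1\}$. The probability of $(i,j)$ is $\pi_{ij}|\langle u_i|v_j\rangle|^2$, where $\pi_{ij}=\prod_{k\notin R}a_{i_k}\prod_{k\in R}b_{j_k}$. Summing site by site gives
$$\sum_{i,j}\pi_{ij}|v_j\rangle\langle v_j|u_i\rangle\langle u_i|=W^n(x),$$
and hence $\mathbb E_x\lambda=\operatorname{Tr}[LW^n(x)]=\mathbb E_xt$.

For the second moment, write $\langle u_i|L|v_j\rangle=\langle\alpha|L^{T_R}|\alpha'\rangle$, where
$$|\alpha\rangle=\bigotimes_{k\notin R}|u_{i_k}\rangle\bigotimes_{k\in R}|\bar v_{j_k}\rangle,\qquad |\alpha'\rangle=\bigotimes_{k\notin R}|v_{j_k}\rangle\bigotimes_{k\in R}|\bar u_{i_k}\rangle ,$$
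and the bar denotes complex conjugation. As $(i,j)$ varies, $|\alpha\rangle$ runs through an eigenbasis of $W^n(x)^{T_R}$ with eigenvalue $\pi_{ij}$, while $|\alpha'\rangle$ runs independently through an orthonormal basis. Therefore
$$\mathbb E_x\lambda^2\le\sum_{i,j}\pi_{ij}|\langle u_i|L|v_j\rangle|^2=\operatorname{Tr}\big[W^n(x)^{T_R}(L^{T_R})^2\big].$$
The operators $M_y^{T_R}$ form a measurement. Expanding $\sum_y(t(y)-L^{T_R})M_y^{T_R}(t(y)-L^{T_R})\ge0$ gives $(L^{T_R})^2\le\sum_yt(y)^2M_y^{T_R}$. The two transposes cancel in the trace, which proves (2).

The last claim follows as in the $\chi^2$ characterization of the less noisy order [17] (see [18] for related quantum channel comparisons). Since $\chi^2(P\|Q)=\sup_t(2\mathbb E_Pt-\mathbb E_Qt^2)-1$, equation (2) shows that any two input distributions have $\chi^2$ divergence no larger at $Y$ than at $\hat Y$. The same then holds for the relative entropy, because in nats
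$$D(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-\tau)P+\tau Q\big)\frac{d\tau}\tau .$$
Mutual information is an average of such relative entropies. ∎

Now let $U$ be a bit and $t=\pm1$ a guess of $(-1)^U$. By (2) and the Cauchy–Schwarz inequality, its bias obeys
$$\mathbb E[(-1)^Ut]=\mathbb E[(-1)^U\lambda]\le\Big(\mathbb E\big[\,\mathbb E[(-1)^U|\hat Y]^2\,\big]\Big)^{1/2}.\tag{3}$$
For the pure state channel, $\hat W$ has one output of probability $c^2$ under both inputs, and its other outputs identify the input. It is thus the erasure channel with erasure probability $c^2$. For any linear code, the largest bias of a PPT measurement therefore satisfies
$$\beta_{\rm PPT}\le\sqrt{r(s^2)} .\tag{4}$$

## 4 Quantum messages for the pure state channel

### 4.1 Codes that need no quantum messages

To compare (4) with the Helstrom bias we use the syndrome description familiar from channel duality [5, 19]. Allow each site its own angle $\theta_k\in[0,\pi/2]$. Let $z$ be a random string of independent bits with $\Pr[z_k=1]=\sin^2(\theta_k/2)$. Its syndrome is the functional $h:x\mapsto z\cdot x$ on $C$, whose distribution we call $P$.

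Define $|e_h\rangle=\sum_z\sqrt{\Pr[z]}\,|z\rangle$, summing over strings with syndrome $h$. These vectors are orthogonal, have squared norms $P(h)$, and satisfy $|\psi_x\rangle=\sum_h(-1)^{h(x)}|e_h\rangle$ for $x\in C$. Hence
$$\Delta=\sum_h|e_{h+f}\rangle\langle e_h|,\qquad \beta=\sum_h\sqrt{P(h)P(h+f)} .\tag{5}$$
To single out a site $k$, let $g$ be the functional $x\mapsto x_k$, put $p=\sin^2(\theta_k/2)$ and $\bar p=1-p$, and let $Q$ be the syndrome distribution of the other sites. Then
$$P(h)=\bar p\,Q(h)+p\,Q(h+g).\tag{6}$$

Call a codeword *minimal* if $f(x)=1$ and its support is minimal among such codewords. We identify words with their supports. The bit $f(x)$ is determined precisely when the revealed sites meet every minimal word.

**Theorem 2.** *Let $f$ be a nonzero linear functional on a binary linear code, sent over the pure state channel with $0<\theta<\pi/2$. If the minimal words are pairwise disjoint, an LOCC decoder attains the Helstrom bias. Otherwise $\beta_{\rm PPT}\le\sqrt{r(s^2)}<\beta$.*

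*Proof.* Suppose the minimal words $B_1,\dots,B_m$ are disjoint. For any choice of $k_j\in B_j$, the functional $f$ is a linear combination of the $x_{k_j}$. Evaluating on the minimal words shows that every coefficient is 1. Thus each codeword is constant on each $B_j$, and $C$ is the direct sum of $m$ repetition codes and a code irrelevant to $f$. The bit to be decoded is the parity of the repeated bits, so the two protocols of Section 2 attain $\beta$.

For the converse, write $\beta_0$ and $\beta_1$ for the Helstrom bias when $\theta_k$ is set to $0$ and $\pi/2$, so that site $k$ is erased or revealed. We claim that
$$\beta^2\ge\cos^2\theta_k\,\beta_0^2+\sin^2\theta_k\,\beta_1^2 .\tag{7}$$
Put $A_h=\sqrt{Q(h)Q(h+f)}$ and $D_h=\sqrt{Q(h)Q(h+f+g)}-\sqrt{Q(h+g)Q(h+f)}$. By (6),
$$P(h)P(h+f)=(\bar pA_h+pA_{h+g})^2+\tfrac14\sin^2\theta_k\,D_h^2 .$$
Apply the triangle inequality in the plane to the terms $h$ and $h+g$ of (5), noting that $|D_h|=|D_{h+g}|$. With $E_h=A_h+A_{h+g}$, this gives
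$$\beta\ge\tfrac12\sum_h\sqrt{\cos^2\theta_k\,E_h^2+\sin^2\theta_k\,(E_h^2+D_h^2)},$$
with equality at $\theta_k=0$ and $\pi/2$. A second triangle inequality, over $h$, gives (7). Applying (7) to all sites yields $\beta^2\ge r(s^2)$.

This is strict for the tree $W\circledast(W\boxplus W)$, which describes the first bit of the three-bit even-weight code. Indeed, by (1) the sine $S$ produced by $W\boxplus W$ is nonconstant and has mean $s^2$. Strict convexity gives
$$\beta=\mathbb E\sqrt{s^2+c^2S^2}>\sqrt{s^2+c^2s^4}=\sqrt{r(s^2)} .$$
It therefore suffices to reduce the given problem to this one by revealing and erasing all but three sites. Applying (7) to those sites first then produces one term, of positive weight, for which the remaining inequality is strict. The revealed values can be taken to be zero, since other values differ only by $\sigma_z$ operations and a relabelling of the guess.

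Revealing a site discards the minimal words containing it. Erasing a site deletes it from all words, after which only the minimal ones are kept. Among all reductions that leave two distinct, intersecting minimal words $x,y$, take one with the fewest remaining sites. Every such pair must cover the remaining sites, or another site could be revealed. Erasing a site of $x\cap y$ keeps both words minimal and distinct, so $|x\cap y|=1$.

Suppose $x\setminus y$ contains two sites $k,k'$, and erase $k$. Then $x\setminus\{k\}$ is minimal, so $y$ must cease to be. Before the erasure there was thus a minimal word $y'$ with $k\in y'\subseteq y\cup\{k\}$. Since $x$ is minimal, $y'\neq\{k\}$. So $y'$ meets $y$, yet the two do not cover $k'$, a contradiction. The same argument applies to $y\setminus x$.

Three sites remain, with $x=110$ and $y=101$. The possible pairs of a value of $f$ and a remaining word form a linear space. By minimality, no word of weight zero or one occurs with $f=1$. If some word of odd weight occurred, then $100$ and $010$ would occur with opposite values of $f$, which is impossible. So the reduced code is the even-weight code, and $f$ is its first bit. ∎

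For example, the four-bit code of Section 2 at $\theta=\pi/4$ has $\beta=(1+\sqrt7)/4\approx0.911$, while no LOCC decoder exceeds $\sqrt{13}/4\approx0.901$.

### 4.2 Edges that need quantum messages

On a tree the question can be asked edge by edge. Place a processor at each node, give each leaf its channel output, and let messages travel along the edges. Call an edge *deep* if, ascending from it to the root, one meets a check node and at some later point a variable node.

**Theorem 3.** *Consider a tree on the pure state channel with $0<\theta<\pi/2$. The Helstrom bias for the root bit can be attained by sending one qubit along each deep edge and only classical messages along the others. Conversely, if only classical messages cross some deep edge, the bias is bounded away from $\beta$, whatever operations are performed on either side.*

*Proof.* Every edge below a deep edge is deep, so the deep edges form complete subtrees. Run BPQM on each of these. In the rest of the tree no check node lies below a variable node. The root bit is therefore a parity of bits, each carried by several heralded pure qubits, and the protocols of Section 2 finish the decoding optimally.

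For the converse, cut the tree at a deep edge. The two-outcome measurements that are PPT across the cut form a compact set, so it suffices to show that none attains $\beta$. The subtree below the cut is locally equivalent to a heralded pure state channel, and an optimal measurement must be optimal for each value of the herald. Taking the upper sign in (1) at every check node gives an overlap strictly between 0 and 1. We may thus assume that the subtree is a single leaf $k$, with its own angle $\theta_k\in(0,\pi/2)$. We use the notation of (6). All $P(h)$ are positive, and $g\ne0$.

Suppose $\{M_0,M_1\}$ is optimal and PPT across the cut, and let $L=M_0-M_1$. The outputs are real product states, so $\Delta^{T_k}=\Delta$. By averaging the measurement with its partial transpose, we may assume $L^{T_k}=L$. Since $\|L\|\le1$ and $\operatorname{Tr}[L\Delta]=\beta$, equation (5) forces
$$L|e_h\rangle=\sqrt{P(h)/P(h+f)}\;|e_{h+f}\rangle\quad\text{for all }h.\tag{8}$$

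The vectors $|v\rangle=|e_0\rangle+|e_g\rangle$ and $|v'\rangle=|e_f\rangle+|e_{f+g}\rangle$ are combinations of codeword states with $x_k=0$. Both therefore have the factor $|\psi_0\rangle$ at site $k$. Let $Z$ be $\sigma_z$ on that site, so that $Z|\psi_0\rangle=|\psi_1\rangle$. As these two qubit states are real, $L^{T_k}=L$ implies
$$\langle v'|ZL|v\rangle=\langle v'|LZ|v\rangle .$$
We have $\langle e_h|Z|e_{h'}\rangle=\delta_{hh'}(\bar pQ(h)-pQ(h+g))$. Substituting this and (8) turns the identity into
$$2p\bar p\,\big(Q(0)Q(f+g)-Q(f)Q(g)\big)\left(\frac1{\sqrt{P(0)P(f)}}-\frac1{\sqrt{P(g)P(f+g)}}\right)=0 .$$
By (6), replacing $Q$ with $P$ in the first bracket multiplies it by $\bar p-p$. Hence
$$P(0)P(f+g)=P(f)P(g)\qquad\text{or}\qquad P(0)P(f)=P(g)P(f+g).\tag{9}$$

It remains to rule out both alternatives. Define a $2\times2$ matrix $w$ by letting $w_{ab}$ be the sum of $\langle\psi_{0\cdots0}|\psi_x\rangle$ over codewords with $f(x)=a$ and $x_k=b$. Since $P(h)=|C|^{-1}\sum_{x\in C}(-1)^{h(x)}\langle\psi_{0\cdots0}|\psi_x\rangle$, the alternatives in (9) read
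$$\det w=0\qquad\text{or}\qquad (w^T\sigma_zw)_{01}=0 .$$
Up to a positive factor, $w$ is a product of transfer matrices, one for each node from the root down to the leaf. They have the form
$$\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix}\ \text{at a check node},\qquad\begin{pmatrix}1&0\\0&\gamma\end{pmatrix}\ \text{at a variable node or the leaf}.$$
At the leaf $\gamma=\cos\theta_k$. Elsewhere $\gamma$ is the sum of $c^{|x|}$ over the words of the side subtree with root bit 1, divided by the same sum for root bit 0. This ratio starts at $c$ and combines as $\gamma\gamma'$ or $(\gamma+\gamma')/(1+\gamma\gamma')$, so $0<\gamma<1$ throughout. In particular $\det w\neq0$.

To compute $w^T\sigma_zw$, start with $\sigma_z$ and multiply on both sides by each transfer matrix, from the root downward. A check matrix takes $\sigma_z$ to $(1-\gamma^2)\sigma_z$, and a diagonal one takes it to $\gamma^2\sigma_z+(1-\gamma^2)|0\rangle\langle0|$. At every stage the result is a positive multiple of $\sigma_z$ plus an entrywise nonnegative matrix. The latter is nonzero after the first variable node. Since the edge is deep, a check node follows, after which all its entries are positive and remain so. Thus $(w^T\sigma_zw)_{01}>0$, contradicting (9). ∎

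In the four-bit example only the two edges into the check node are deep. Both variable node unitaries in the circuit of [2] can be replaced by classical communication, but the messages into the check node cannot.

### 4.3 The size of the advantage

The gap in the four-bit example is small, but on larger trees it can be total. One way to measure it is to give each leaf $\ell$ copies of its output. Set
$$K=\frac{\ln(1-s)}{\ln c^2},$$
which exceeds 1 and is asymptotic to $1/\theta$ as $\theta\to0$. Below, $\beta$ always denotes the bias of BPQM with one copy.

**Theorem 4.** *Fix $0<\theta<\pi/2$.*

1. *If $\ell\ge2K$, then on every tree, separate measurements of $\ell$ copies of each output achieve bias at least $\beta$.*
2. *If $\ell<K$, there is a sequence of trees on which $\beta\to1$, while the best LOCC bias with $\ell$ copies at each leaf tends to 0.*
3. *There is a sequence of trees with $n\to\infty$ leaves on which $\beta\to1$, while the best one-copy bias tends to 0 for decoders that send at most $n/\ln^3n$ qubits in total. The qubits may go between any processors, and classical communication is unlimited.*

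*Proof.* At a variable node the sines combine to $(s_1^2+s_2^2-s_1^2s_2^2)^{1/2}$. This is convex in $s_1$, and hence at most $s_1+s_2-s_1s_2$. So biases obey $\beta\le\beta'+\beta''-\beta'\beta''$ at variable nodes and $\beta=\beta'\beta''$ at check nodes. The recovery probability obeys both recursions with equality, and therefore
$$\beta\le r(s)\quad\text{on every tree}.\tag{10}$$
Unambiguous discrimination of each of $\ell$ copies reveals a code bit with probability $1-c^\ell$. This is at least $s$ when $\ell\ge2K$, which proves the first claim.

For the second, join $m$ copies of the $k$-fold check $W\boxplus\cdots\boxplus W$ by variable nodes, with $k$ even. The two outputs of the $k$-fold check are block diagonal, with blocks spanned by a string $|z\rangle$ and its complement $|\bar z\rangle$. When $z$ has weight $k/2$, the states in the block are the orthogonal vectors $(|z\rangle\pm|\bar z\rangle)/\sqrt2$. These blocks have total probability $\binom k{k/2}(s/2)^k\ge s^k/\sqrt{2k}$. For this tree, then,
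$$1-\beta\le\exp\big(-ms^k/\sqrt{2k}\big),\qquad r(\eta)\le m\eta^k,\tag{11}$$
the latter by the union bound. Now $\ell$ copies amount to a pure state channel with overlap $c^\ell$, and $\eta=1-c^{2\ell}$ is less than $s$ when $\ell<K$. Take $m=\lceil ks^{-k}\rceil$ and let $k\to\infty$. Then $\beta\to1$, while by (4) the squared LOCC bias is at most $2k(\eta/s)^k\to0$.

For the third claim we use wire cutting [20]. Let $\mathcal N_+$ measure a qubit in a random Pauli basis and prepare the observed state, and let $\mathcal N_-$ prepare the orthogonal state instead. The identity channel equals $2\mathcal N_+-\mathcal N_-$. Pad the decoder so that it sends exactly $q$ qubits. Replace each transmission by $\mathcal N_+$ with probability $2/3$ and by $\mathcal N_-$ otherwise, flipping the final guess once for each use of $\mathcal N_-$. The result is an LOCC decoder with $3^{-q}$ times the original bias. By (4), the original bias is at most $3^q\sqrt{r(s^2)}$.

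Now take $m=\lfloor s^{-2k}/81\rfloor$ in the preceding tree, and join $d=\lfloor\exp(s^{-k}/k)\rfloor$ copies of it by check nodes. By (11),
$$1-\beta\le d\exp\big(-ms^k/\sqrt{2k}\big)\to0,\qquad r(s^2)\le81^{-d}.$$
A decoder sending at most $d$ qubits therefore has bias at most $3^{-d}$. Finally, $n=dmk$ and $mk\le ks^{-2k}\le\ln^3d$ for large $k$, so $d\ge n/\ln^3n$. ∎

For weak signals the worst-case advantage on trees is thus quadratic. Classical messages are limited, through (4), by an erasure channel revealing about a fraction $\theta^2$ of the code bits. BPQM can succeed on trees where erasure decoding needs nearly a fraction $\theta$, and by (10) it does no better than that.

## 5 Applications to polar codes

The trees of Theorem 4 were built for the purpose, but total separations also occur in polar codes, and for mixed outputs too. Recall that for $n$ a power of two, the polar transform maps uniform bits $U_1,\dots,U_n$ to the channel inputs. The $i$th synthesized channel takes $U_i$ to the $n$ outputs together with $U_1,\dots,U_{i-1}$ [21]. Write $I(W)$ for the Holevo information under uniform input, in bits.

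We use two polarization theorems, both valid for every $0<\kappa<1/2$. For a binary-input CQ channel $W$, the fraction of synthesized channels with root fidelity, and hence Helstrom error, at most $2^{-n^\kappa}$ tends to $I(W)$ [22]. For a binary-input classical channel $V$, the fraction with Bhattacharyya parameter at least $1-2^{-n^\kappa}$ tends to $1-I(V)$ [23, 24].

**Theorem 5.** *Let $W$ be a binary-input CQ channel whose two finite-dimensional outputs do not commute, and let $0<\kappa<1/2$. Then $\delta=I(W)-I(\hat W)$ is positive. For at least $(\delta-o(1))n$ indices $i$, the $i$th synthesized channel has Helstrom error at most $2^{-n^\kappa}$, while every PPT measurement of the $n$ outputs has bias at most $2^{-n^\kappa}$. The measurement may depend on $i$ and on $U_1,\dots,U_{i-1}$.*

*Proof.* Put $A=W(0)/2$, $B=W(1)/2$ and $\varphi(x)=x\ln x$. The matrix $|\langle u_i|v_j\rangle|^2$ is doubly stochastic, so the entropies of the individual outputs cancel in $\delta$, leaving
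$$\delta\ln2=\sum_{i,j}|\langle u_i|v_j\rangle|^2\,\varphi\big(\tfrac{a_i+b_j}2\big)-\operatorname{Tr}\varphi(A+B).$$
Insert $\varphi(x)=\int_0^\infty\big(e^{-\tau x}-1+x(1-e^{-\tau})\big)\tau^{-2}d\tau$. The terms affine in $x$ cancel, and
$$\delta\ln2=\int_0^\infty\Big(\operatorname{Tr}e^{-\tau A}e^{-\tau B}-\operatorname{Tr}e^{-\tau(A+B)}\Big)\frac{d\tau}{\tau^2}.$$
The bracket is nonnegative by the Golden–Thompson inequality. It equals $\tau^4\|[A,B]\|_2^2/24+O(\tau^5)$ near zero, so $\delta>0$.

Next, let $\mu=\mathbb E[(-1)^{U_i}\,|\,\hat Y,U_1,\dots,U_{i-1}]$. The $i$th synthesized channel of $\hat W$ has Bhattacharyya parameter $Z_i=\mathbb E\sqrt{1-\mu^2}$. Apply (3) for each value of the earlier bits and average. By Jensen's inequality, the squared PPT bias is at most
$$\mathbb E\mu^2\le1-Z_i^2\le2(1-Z_i).$$
Classical polarization, with an exponent between $\kappa$ and $1/2$, now gives the claimed bias for $(1-I(\hat W)-o(1))n$ indices. Quantum polarization gives the claimed Helstrom error for $(I(W)-o(1))n$ indices. The two sets share at least $(\delta-o(1))n$ elements. ∎

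If the outputs commute, measuring each in a common eigenbasis loses nothing. So two states can be used in this way to hide a bit from $n$ classically communicating parties if and only if they do not commute.

For the pure state channel, $\delta=h_2(\frac{1-c}2)-s^2$, where $h_2$ is the binary entropy. Here BPQM implements the Helstrom measurement of each synthesized channel [2], so the hidden bit can be read by passing single qubits. Asymptotically, the hidden bits make up at least a fraction $1-s^2/h_2(\frac{1-c}2)$ of the information bits of a capacity-achieving polar code, and this fraction tends to 1 as $\theta\to0$. For binary phase-shift keying with mean photon number $\bar n$ [25], the overlap is $c=e^{-2\bar n}$, and the fraction already exceeds one half at $\bar n=0.01$.

## 6 Discussion

We have determined which messages of BPQM must be quantum for optimal decoding of a bit on a tree, and bounded decoders without such messages by a classical channel. For the pure state channel the obstruction has a simple form. Averaging a PPT measurement over its partial transposes removes every Pauli term containing $\sigma_y$ and does not change its statistics. A measurement with no such terms is in turn PPT. So whenever BPQM exceeds (4), its measurement must involve $\sigma_y$, although the channel outputs are real.

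Several questions remain. Theorem 4 leaves a factor of two between $K$ and $2K$. Can adaptive measurements close it? The bound (10) is proved only for trees, so codes with loops might show a more than quadratic advantage. We also do not know whether $\delta$ is the exact fraction of hidden polar bits.

It would also be interesting to allow larger parties. Theorem 5 gives each party one output. Can every noncommuting pair of states hide a bit from two laboratories, each holding half of the outputs? Finally, the proof of Theorem 1 assigns one input symbol to the bra and the other to the ket, so larger input alphabets seem to need a different idea.
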